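\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\hP}{\hat\Phi}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A Worst-Network Theorem for the Unbalanced Three-Phase Radial Load Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Load Flow (LF) problem in unbalanced three-phase radial networks with wye-connected constant-power loads and generators, arbitrary line impedance matrices, and no shunts.
Mutual coupling destroys the monotonicity on which exact single-phase results rest.
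We recover it in symmetrical components.
Among all networks that obey given bounds on the moduli of the sequence components of their impedances and lossless branch flows, one explicit network is the worst.
All of them have an operable solution (one joined to no load through nonsingular solutions) if and only if the worst network has one, and if and only if a Riemannian Newton method converges from a flat start to a nonsingular solution on all of them.
If the worst network has loading margin $\Lambda>1$, the voltage error after $k$ full Newton steps is at most $\Lambda^{1-2^{k+1}}$ p.u., for any number of nodes.
The same network attains the lowest voltage, the largest unbalance, and the largest error at every iteration.
As a result, robust voltage and unbalance limits are exactly the constraints of a geometric program.
The criterion is necessary and sufficient for the family of networks; for one network with known angles it is in general only sufficient.
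On two examples it exceeds the no-load forms of the leading known conditions by unbounded factors.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istribution} feeders are unbalanced, carry power in both directions, and are operated with incomplete data.
Power factors, phase connections and the output of distributed generation are often known only within bounds.
An operator who embeds a Load Flow (LF) solver in a control or planning tool needs to know in advance that, for all admissible data, the physically relevant solution exists and the solver will find it.

Heidarifar, Andrianesis and Caramanis \cite{HAC} approach this question through Riemannian optimization.
For single-phase radial networks, they let the quadratic equations of the Branch Flow Model \cite{BW} define a manifold and drive the linear equations to zero with a Newton-type method.
In their tests a few iterations suffice on networks of very different sizes.
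Their analysis concerns descent and the local rate, and does not identify the solution that is reached.
They name multi-phase networks, where the phases are mutually coupled, as the first direction for further work.

For single-phase radial networks there is an exact theory in special cases.
Following \cite{CB}, Dvijotham, Mallada and Simpson-Porco \cite{DMS} proved that, with a uniform R/X ratio, a monotone iteration finds the high-voltage solution whenever a solution exists.
Recent work studies regularity and monotonicity further \cite{Dai}, and expands the solution in a power series whose domain of convergence is left open \cite{DD}.
Monotonicity in this sense fails with three phases.
Already on one resistive four-wire line, a load on phase $a$ \emph{raises} the voltages of phases $b$ and $c$.

The three-phase literature instead offers sufficient conditions.
After the early analysis in \cite{MC}, contraction arguments gave explicit conditions for the Z-bus iteration \cite{Ber,BG}; for the Backward-Forward Sweep (BFS) see also \cite{FZL}.
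Cui and Sun \cite{CS} sharpened conditions of this type, and Li \emph{et al.} \cite{Li} used such a condition to certify voltage balance.
The conditions of \cite{Ber,BG,CS} involve the moduli of nodal injections, phase by phase.
They therefore give up much of the cancellation between the phases, and between neighboring loads and generators.
We are not aware of a necessary and sufficient criterion for coupled unbalanced networks of arbitrary size.

This paper gives such a criterion for families of radial networks with constant-power loads and no shunts.
A family is defined by bounds on the moduli of the sequence components of the impedances and of the lossless branch flows.
We make four contributions.
First, we show that the LF map, written in branch flows and symmetrical components, is a power series whose coefficients are dominated by those of one member of the family, the \emph{worst network}.
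Second, we prove that if this network has loading margin $\Lambda>1$, then a three-phase version of the method of \cite{HAC}, and also the BFS, converge from a flat start to the operable solution of every member, at rates that depend on $\Lambda$ only (Theorem~\ref{thm:conv}).
Third, we prove the converse, and obtain the exact worst-case voltages and unbalance (Theorem~\ref{thm:iff}).
No test that uses only the same bounds can certify more.
Fourth, we show that the bounds for which all members meet given voltage and unbalance limits form a convex set in logarithmic coordinates (Theorem~\ref{thm:gp}).

Several tools are classical.
Symmetrical components are due to Fortescue \cite{For}.
Majorants and monotone convergence of Newton's method go back to Kantorovich; see \cite{KA,OR}, and \cite{EY,PSS} for systems with nonnegative coefficients.
That functions with nonnegative Fourier coefficients are closed under products is also the basis of Ginibre's correlation inequalities \cite{Gin}.
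What is new here is that the three-phase LF equations have this structure, even with reverse flows, and that their majorant is itself a three-phase network.
The latter fact is what makes the criterion exact.

Section~\ref{sec:seq} recalls symmetrical components.
Section~\ref{sec:lf} sets up the three-phase problem and the Riemannian method.
Section~\ref{sec:main} states the main results, Section~\ref{sec:comp} compares them with known conditions, and Section~\ref{sec:conc} concludes.
All proofs are collected in the Appendix.

\section{Symmetrical Components}\label{sec:seq}
A \emph{phase vector} $x\in\mathbb{C}^3$ has entries $x^\varphi$, where $\varphi=0,1,2$ stands for phases $a,b,c$.
Products, quotients and the conjugate $\bar x$ are taken phase by phase, and $1$ denotes the phase vector $(1,1,1)$.
With $\chi_m^\varphi=e^{-2\pi\imath m\varphi/3}$, every phase vector has a unique expansion
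\begin{equation*}
x=x^{(0)}\chi_0+x^{(1)}\chi_1+x^{(2)}\chi_2 .
\end{equation*}
We call the numbers $x^{(m)}$ the \emph{coordinates} of $x$.
If $x$ is a voltage divided by a balanced no-load voltage, then $m=0,1,2$ give its positive-, negative- and zero-sequence components, in that order.

\emph{Throughout, moduli $|x|$ and inequalities between vectors or matrices refer to these coordinates and are taken entry by entry.}
Thus $x\ge0$ means that all three coordinates are real and nonnegative, and $x<y$ is strict in every coordinate.
We write $\|x\|=\sum_m|x^{(m)}|$, and $\mathbf{e}$ for a vector all of whose coordinates equal one.

Since $\chi_m\chi_l=\chi_{m+l}$ and $\bar\chi_m=\chi_{-m}$, with indices modulo 3,
\begin{equation}\label{eq:rules}
(xy)^{(m)}=\sum_{l}x^{(l)}y^{(m-l)},\qquad \bar x^{(m)}=\overline{x^{(-m)}} .
\end{equation}
No negative sign occurs in \eqref{eq:rules}.
Hence products and conjugates of nonnegative vectors are nonnegative, $\|xy\|\le\|x\|\|y\|$, and $\|\bar x\|=\|x\|$.
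Finally, $|x^\varphi|\le\|x\|$ for every phase, and $x^0=\|x\|$ when $x\ge0$.

\section{Three-Phase LF as a Riemannian Optimization Problem}\label{sec:lf}

\subsection{Network Model}
The network is a tree with slack node $0$ and further nodes $1,\dots,n$.
Branch $j$ joins node $j$ to its upstream node $i(j)$.
Let $\cP(j)$ be the set of branches on the path from $0$ to $j$, let $\cD(j)$ be the set of nodes strictly downstream of $j$, and let $\cT(j)=\{j\}\cup\cD(j)$.
Node $j$ draws the constant power $s_j\in\mathbb{C}^3$ through a wye connection.
There is no sign restriction, so generation is included.
Each branch has an arbitrary $3\times3$ series impedance matrix, and there are no shunts.
A missing phase is represented by an unloaded conductor with zero self and mutual impedances.

Let $V_j^{\circ}$ be the no-load voltage, which has no zero entry.
We divide voltages by $V_j^\circ$ and multiply currents by $\bar V_j^\circ$.
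This removes ideal per-phase tap changers from the equations.
It replaces the impedance $Z_j^{\mathrm{ph}}$ by
\begin{equation*}
Z_j=\mathrm{diag}(V_j^\circ)^{-1}Z_j^{\mathrm{ph}}\,\mathrm{diag}(\bar V_j^\circ)^{-1},
\end{equation*}
which we represent in the basis $\chi_0,\chi_1,\chi_2$.
For a transposed line with balanced unit no-load voltage, $Z_j=\mathrm{diag}(z_+,z_+,z_0)$, where $z_+$ and $z_0$ are the positive- and zero-sequence impedances.

Our unknowns are the branch voltage drops $E=(E_1,\dots,E_n)$.
They determine the voltages by
\begin{equation*}
U_j=1-W_j,\qquad W_j=\sum_{l\in\cP(j)}E_l,\qquad U_0=1 .
\end{equation*}
We only admit $E$ for which no phase of any $U_j$ vanishes.
With load currents $I_j$ and a loading factor $\lambda\geq0$, the LF equations are
\begin{equation}\label{eq:lf}
E_j=Z_j\sum_{l\in\cT(j)}I_l,\qquad U_j\bar I_j=\lambda s_j .
\end{equation}
Eliminating the currents gives
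\begin{equation}\label{eq:fp}
E=\lambda\Phi(E),\qquad \Phi_j(E)=Z_j\sum_{l\in\cT(j)}\bar s_l/\bar U_l .
\end{equation}
The derivative $\Phi'(E)$ is a real-linear map.
Unless stated otherwise, $\lambda=1$.

\begin{definition}\label{def:op}
A solution of \eqref{eq:fp} is \emph{regular} if $\Id-\lambda\Phi'(E)$ is invertible.
A solution at $\lambda=1$ is \emph{operable} if it is the endpoint of a continuous path $E(\lambda)$, $0\le\lambda\le1$, of regular solutions.
\end{definition}

Such a path starts at $E=0$, and the implicit function theorem shows that there is at most one.

\subsection{Manifold, Retraction and Method}
As in \cite{HAC}, the quadratic equations define the manifold and the linear equations define the cost:
\begin{gather*}
\mathcal{M}=\{(E,I):U_j\bar I_j=s_j\ \text{for all } j\},\\
f(E,I)=\sum_j\Big\|E_j-Z_j\sum_{l\in\cT(j)}I_l\Big\|_2^2 .
\end{gather*}
The manifold is the graph of $I_j=\bar s_j/\bar U_j$ over the admissible $E$.
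Moving $E$ along a tangent vector and recomputing the currents is therefore a retraction \cite{AMS}.
The method of \cite{HAC} selects the tangent vector at whose tip $f$ vanishes.
Its $E$-component is the direction $d^k$ in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\SetAlgoLined
\textbf{Flat start:} $E^0=0$\;
\For{$k=0,1,\dots$}{
Solve $\big(\Id-\Phi'(E^k)\big)d^k=\Phi(E^k)-E^k$\;
Choose $\alpha_k\in(0,1]$ and set $E^{k+1}=E^k+\alpha_kd^k$\;
Retract: $I_j^{k+1}=\bar s_j/\bar U_j^{k+1}$ for all $j$\;
}
\caption{Three-Phase Riemannian Newton Method}\label{alg}
\end{algorithm}

With fixed $\beta,\sigma\in(0,1)$, the Armijo rule takes the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ that reduces $f$ at least by the factor $1-2\sigma\alpha_k$.
With unit steps, Algorithm~\ref{alg} is Newton's method for the current mismatch, as in the current injection method \cite{Gar}.
We also analyze the BFS \cite{CSh}, which is the iteration $E^{k+1}=\Phi(E^k)$ from $E^0=0$.

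\subsection{Branch Flow Form}
Let $S_j=\sum_{l\in\cT(j)}s_l$ be the \emph{lossless flow} on branch $j$.
In $S_j$, downstream generation offsets downstream load, and single-phase loads on different phases offset each other's unbalance.
The next identity expresses $\Phi$ through these flows without introducing a negative sign.

\begin{lemma}\label{lem:abel}
For every admissible $E$,
\begin{equation}\label{eq:abel}
\sum_{l\in\cT(j)}\frac{s_l}{U_l}=\frac{S_j}{U_j}+\sum_{l\in\cD(j)}\frac{S_lE_l}{U_lU_{i(l)}} .
\end{equation}
\end{lemma}

\section{The Worst Network}\label{sec:main}

\subsection{Definition and Loading Margin}
Fix the tree, matrices $\hat Z_j\ge0$, and vectors $\hat S_j\ge0$.
Let $\cN$ be the family of all networks on this tree with
\begin{equation}\label{eq:class}
|Z_j|\le\hat Z_j,\qquad |S_j|\le\hat S_j\qquad\text{for all } j .
\end{equation}
To study a single network, take $\hat Z_j=|Z_j|$ and $\hat S_j=|S_j|$.

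\begin{definition}
The \emph{worst network} is the member of $\cN$ with impedances $\hat Z_j$ and loads $\hat s_j=\hat S_j-\sum_{l:\,i(l)=j}\hat S_l$.
Its LF map is denoted by $\hP$.
\end{definition}

Its lossless flows are the $\hat S_j$, and some of its nodes may generate.
It is an ordinary network in the usual case.
If $\hat Z_j=\mathrm{diag}(r,r,r_0)$ with $r_0\ge r$, branch $j$ is a resistive four-wire line with phase resistance $r$ and neutral resistance $(r_0-r)/3$.
If $\hat S_j^{(1)}=\hat S_j^{(2)}$, its lossless flow is purely active, equal on phases $b$ and $c$, and largest on phase $a$.

Define
\begin{gather}
\Omega=\Big\{y\ge0:\ \sum_{l\in\cP(j)}\|y_l\|<1\ \text{for all } j\Big\},\nonumber\\
\Lambda=\sup\{\lambda\ge0:\ \lambda\hP(y)<y\ \text{for some } y\in\Omega\}.\label{eq:Lambda}
\end{gather}
Then $0<\Lambda\le\infty$.
The proof of Theorem~\ref{thm:iff} shows that $\Lambda$ is the loading at which the regular branch of the worst network ends.
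We call it the \emph{loading margin}.

\subsection{Convergence and Exactness}

\begin{theorem}\label{thm:conv}
Suppose $\Lambda>1$.
Then the following hold for every network in $\cN$, where hats refer to the worst network.
\begin{enumerate}
\item[(i)] There is an operable solution $E^*$, and $|E^*|\le\hat E^*$.
For every $z\in\Omega$ with $\hP(z)<z$, it is the only solution with $|E|\le z$.
\item[(ii)] The BFS converges to $E^*$.
Algorithm~\ref{alg} is well defined and converges to $E^*$ whenever $\sum_k\alpha_k=\infty$, in particular with unit steps or with the Armijo rule.
\item[(iii)] If the same method, with the same stepsizes, is run on the worst network, then $|E^*-E^k|\le\hat E^*-\hat E^k$ for all $k$.
\item[(iv)] At every node and phase,
\begin{equation*}
|U_j^{k,\varphi}-U_j^{*,\varphi}|\le
\begin{cases}
\Lambda^{1-2^{k+1}} & \text{Algorithm~\ref{alg}, unit steps},\\
\Lambda^{-(k+1)} & \text{BFS}.
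\end{cases}
\end{equation*}
\end{enumerate}
\end{theorem}

The bounds in (iv) contain no constant and do not involve $n$.
For $\Lambda=3$, three Newton steps give an error below $10^{-7}$ p.u.
For $\Lambda=1.01$, ten steps give an error below $10^{-6}$ p.u.
The first sweep is the linear model $E_j=Z_j\bar S_j$, so its error is at most $\Lambda^{-2}$, against $\Lambda^{-3}$ for the first Newton step.
By (iii), one run on the worst network gives the exact worst-case error of either approximation.

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Lambda>1$.
\item[(b)] The worst network has an operable solution.
\item[(c)] Every network in $\cN$ has an operable solution.
\item[(d)] On every network in $\cN$, Algorithm~\ref{alg} with unit steps is well defined and converges to a regular solution.
\item[(e)] On every network in $\cN$, the BFS is well defined and converges to a regular solution.
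\end{enumerate}
If they hold, put $\hat W_j=\sum_{l\in\cP(j)}\hat E_l^*$.
Over the operable solutions of all networks in $\cN$, all phases $\varphi$, and for $m=1,2$,
\begin{gather}
\max|U_j^\varphi-1|=\|\hat W_j\|,\qquad \min|U_j^\varphi|=1-\|\hat W_j\|,\nonumber\\
\max\frac{|U_j^{(m)}|}{|U_j^{(0)}|}=\frac{\hat W_j^{(m)}}{1-\hat W_j^{(0)}} .\label{eq:worst}
\end{gather}
The worst network attains all these values simultaneously.
\end{theorem}

For a balanced no-load voltage, the last ratio is the usual negative- or zero-sequence unbalance factor.

The converse implications use only the worst network at loadings in $[0,1]$.
Theorem~\ref{thm:iff} therefore holds for any subfamily of $\cN$ that contains these networks.
One example is the family with nodal bounds $|s_j|\le\hat s_j$, where $\hat s_j\ge0$ and $\hat S_j=\sum_{l\in\cT(j)}\hat s_l$.
The theorem also holds with \emph{fixed} impedances $Z_j=e^{\imath\theta}\hat Z_j$ of a common angle $\theta$, because the loads $e^{\imath\theta}\hat s_j$ then give the map $\hP$.

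\subsection{An Exact Convex Formulation}

\begin{theorem}\label{thm:gp}
Let $\delta\in(0,1]$ and $\nu>0$.
Every network in $\cN$ has an operable solution with
\begin{equation}\label{eq:limits}
|U_j^\varphi|>1-\delta,\qquad |U_j^{(m)}|<\nu|U_j^{(0)}|\quad(m=1,2)
\end{equation}
at all nodes and phases if and only if there are vectors $y_j,w_j,c_j,\ell_j>0$ such that, with $w_0=0$, for all $j$,
\begin{subequations}\label{eq:gp}
\begin{align}
w_j&>w_{i(j)}+y_j,\label{gp1}\\
y_j&>\hat Z_j\bar c_j,\label{gp2}\\
c_j&>\hat S_j+\ell_j+w_jc_j,\label{gp3}\\
\ell_j&>\textstyle\sum_{l:\,i(l)=j}(\ell_l+y_lc_l),\label{gp4}\\
\delta&>\|w_j\|,\label{gp5}\\
\nu&>w_j^{(m)}+\nu w_j^{(0)}\quad(m=1,2).\label{gp6}
\end{align}
\end{subequations}
In that case $|U_j^\varphi|<1+\delta$ holds as well.
Moreover, $\Lambda$ is the supremum of the $\lambda$ for which \eqref{gp1}--\eqref{gp5} are feasible with $\delta=1$ and with $\lambda\hat S_j$ in place of $\hat S_j$.
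\end{theorem}

By \eqref{eq:rules}, each constraint in \eqref{eq:gp} bounds a polynomial with nonnegative coefficients by a monomial.
So \eqref{eq:gp} is a system of geometric programming constraints \cite{Boyd} of size $O(n)$.
It is jointly convex in the logarithms of its variables and of the positive entries of $\hat Z$ and $\hat S$.
For instance, maximizing the product of the nodal bounds $\hat s_j^{(m)}$, subject to \eqref{eq:limits} for all members of the family, is a convex problem that involves no approximation of the AC equations.

A weaker test needs no optimization.
Let $a_j$ be the largest column sum of $\hat Z_j$, let $b_j=\|\hat S_j\|$ and $L_j=\sum_{l\in\cD(j)}a_lb_l^2$, and put
\begin{equation*}
A=\max_j\sum_{l\in\cP(j)}a_lb_l,\qquad B=\max_j\sum_{l\in\cP(j)}a_lL_l .
\end{equation*}

\begin{corollary}\label{cor:closed}
If $A<\frac29$ and $B<(\frac29-A)(\frac49-A)$, then $\Lambda>1$.
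\end{corollary}

\subsection{Other Network Models}\label{sec:ext}
\emph{Delta connections.}
Suppose that all loads are delta-connected and there are no tap changers.
Let $\Gamma$ map phase voltages to line-to-line voltages.
Then the line-to-line voltages and the currents inside the deltas satisfy \eqref{eq:lf} with impedances $\Gamma Z_j^{\mathrm{ph}}\Gamma^T$ (before normalization), so all results apply.

\emph{Shunts and meshes.}
Consider any network with wye loads, an invertible reduced admittance matrix, and no-load voltages without zero entries.
Its equations are $W=Z(\bar s/\bar U)$, where $Z$ is the normalized bus impedance matrix.
For nodal bounds $|s_j|\le\hat s_j$, define $\hP$ by replacing $Z$ and $s$ with $|Z|$ and $\hat s$, and let $\Omega=\{y\ge0:\|y_j\|<1\}$.
Lemma~\ref{lem:maj} below holds with the same proof.
Hence so does Theorem~\ref{thm:conv}, with $W$ in place of $E$ and the Z-bus iteration in place of the BFS.
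Theorem~\ref{thm:iff} carries over if $Z=e^{\imath\theta}|Z|$.
This is so for a balanced source with transposed lines and balanced shunts whose sequence impedances all have angle $\theta$, because the inverse of a nonsingular M-matrix is nonnegative.
This nodal version does not benefit from cancellation within the flows.

\section{Analytical Comparisons}\label{sec:comp}
We compare with the no-load forms of two known conditions.
Let $\xi$ be the largest absolute row sum of $Z\,\mathrm{diag}(\bar s)$, with the bus impedance matrix $Z$ written in the \emph{phase} basis, and let $\eta$ be the largest modulus of a row sum.
The condition of \cite[Thm.~2]{Ber} is $4\xi<1$.
That of \cite[Thm.~3.1]{CS}, applied to the same fixed-point equation, is
\begin{equation}\label{eq:cs}
\xi-\eta\le1,\qquad \gamma+2\xi\eta<1 .
\end{equation}
Here $\gamma$ is the maximum over the rows of $2(\xi_r+\mathrm{Re}\,\eta_r)-\xi_r^2-|\eta_r|^2$, where $\xi_r$ and $\eta_r$ are the absolute and plain sums of row $r$.

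\subsection{Mutual Coupling}
Take one line with $Z_1=\mathrm{diag}(1,1,\kappa)$, $\kappa\ge1$, and a load $p>0$ on each phase.
Then $\xi=\kappa p$ and $\eta=p$.
This network is its own worst network.
Its solution is $E_1=w\chi_0$ with $w(1-w)=p$.
On the nonnegative cone, $\hP'$ is represented by
\begin{equation*}
\frac{w}{1-w}\begin{pmatrix}1&0&0\\0&0&1\\0&\kappa&0\end{pmatrix},
\end{equation*}
whose spectral radius reaches one at $w=1/(1+\sqrt\kappa)$.
Table~\ref{tab} lists the resulting limits.
The gain over \eqref{eq:cs} is a factor $\sqrt\kappa$.
It does not depend on perfect balance: since \eqref{eq:Lambda} uses strict inequalities, a small unbalance bound changes $\Lambda$ only slightly.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\caption{Certified Load per Phase on One Line}\label{tab}
\centering
\begin{tabular}{c|c|c}
\hline
Condition & Supremum of $p$ & Equal neutral ($\kappa=4$)\\
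\hline\hline
\cite{Ber} & $1/(4\kappa)$ & $1/16$\\
\cite{CS} & $1/(1+\sqrt\kappa)^2$ & $1/9$\\
$\Lambda>1$ (exact) & $\sqrt\kappa/(1+\sqrt\kappa)^2$ & $2/9$\\
\hline
\end{tabular}
\end{table}

\subsection{Distributed Generation}
Take a chain of $n\ge2$ lines with $Z_j=\Id$ and balanced loads $s_j=(-1)^jp\,\chi_0$.
Then $\xi=pn(n+1)/2$ and $\eta\le np$, so \eqref{eq:cs} forces $p\le2/(n(n-1))$, and $4\xi<1$ is more restrictive still.
On the other hand, every lossless flow has norm at most $p$, so $A\le np$ and $B\le n^2p^2/2$.
Corollary~\ref{cor:closed} certifies every $p\le1/(6n)$.
The gain grows linearly with the number of nodes.

\subsection{Limits of the Comparison}
Our criterion does not contain the earlier ones.
Those use some information on angles, can be centered at a known solution, and in \cite{Ber} allow wye and delta loads together.
If the angles of a given network are favorable, its operable branch can extend well beyond $\Lambda$.
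We have not run experiments on test feeders.

\section{Conclusions and Future Research}\label{sec:conc}
In symmetrical components, a family of unbalanced radial networks with bounded impedances and lossless flows has a single worst member.
For constant-power loads without shunts, that member decides whether the whole family is operable and whether the Riemannian Newton method and the BFS converge on all of it.
It also gives the exact worst-case voltages, unbalance and iteration errors, and leads to an exact convex form of robust operating limits.

Two questions remain.
One is to find an exact criterion when the impedance angles are known and differ between lines.
The other is to treat wye and delta loads in the same network, where the signs in the two expansions conflict.

\appendix[Omitted Proofs]

\subsection{Proof of Lemma~\ref{lem:abel}}
Substitute $s_l=S_l-\sum_{h:\,i(h)=l}S_h$ on the left of \eqref{eq:abel}.
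The flow $S_j$ then appears with the factor $1/U_j$.
Each $S_l$ with $l\in\cD(j)$ appears with the factor $1/U_l-1/U_{i(l)}=E_l/(U_lU_{i(l)})$. \qed

\subsection{Two Auxiliary Lemmas}
Write $R(x,h)=\Phi(x+h)-\Phi(x)-\Phi'(x)h$, and define $\hat R$ from $\hP$ in the same way.
For $y\in\Omega$, we regard $\hP'(y)$ as a real matrix acting on real coordinates.
The set $\Omega$ is bounded and relatively open in $\{y\ge0\}$, and it contains every nonnegative vector below one of its points.

\begin{lemma}\label{lem:maj}
Let $\Phi$ belong to a network in $\cN$.
Let $y,g\ge0$, $y+g\in\Omega$, $\theta\in[0,1]$, $|x|\le y$ and $|h|\le\theta g$.
Then, for every $d$,
\begin{gather}
|\Phi(x)|\le\hP(y),\qquad |\Phi'(x)d|\le\hP'(y)|d|,\label{M1}\\
|\Phi(x+h)-\Phi(x)|\le\theta\big[\hP(y+g)-\hP(y)\big],\label{M2}\\
|R(x,h)|\le\theta^2\hat R(y,g).\label{M3}
\end{gather}
Moreover, $\hP$ and $\hP'$ are nonnegative and nondecreasing on $\Omega$.
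\end{lemma}
\begin{proof}
If $|E|\in\Omega$, then $\|W_l\|<1$, so $1/U_l=\sum_{q\ge0}W_l^q$ converges absolutely.
Insert these series in \eqref{eq:abel}, conjugate, and multiply by $Z_j$.
By \eqref{eq:rules}, each coordinate of $\Phi(E)$ becomes an absolutely convergent power series in the conjugated coordinates of $E$.
Each coefficient is a polynomial, with nonnegative coefficients depending only on the tree, in the entries of the $Z_j$ and the conjugated coordinates of the $S_j$.
By \eqref{eq:class}, its modulus is at most the corresponding coefficient of $\hP$.
It thus suffices to prove the inequalities for one monomial, where they follow from the binomial expansion.
All terms of the difference in \eqref{M2} have degree at least one in $h$, and all terms of $R$ have degree at least two.
\end{proof}

\begin{lemma}\label{lem:least}
For $0\le\mu<\Lambda$, the iterates $y^{k+1}=\mu\hP(y^k)$, $y^0=0$, increase to a fixed point $y(\mu)\in\Omega$.
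It lies below every $z\in\Omega$ with $\mu\hP(z)\le z$, it is nondecreasing in $\mu$, and the spectral radius satisfies $\rho\big(\mu\hP'(y(\mu))\big)<1$.

Conversely, let $y=\mu\hP(y)\in\Omega$ with $\rho(\mu\hP'(y))<1$, for some $\mu\geq0$.
Then there are $z\in\Omega$ arbitrarily close to $y$ with $\mu\hP(z)<z$, and $\mu<\Lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:Lambda} there is $z\in\Omega$ with $\mu\hP(z)<z$.
By monotonicity, the iterates increase and stay below every $z'\in\Omega$ with $\mu\hP(z')\le z'$.
This proves all claims of the first part except the last.
For that one, note that $g=z-y(\mu)>0$ and, since $\hat R\ge0$,
\begin{equation*}
\mu\hP'(y(\mu))g\le\mu\hP(z)-y(\mu)<g .
\end{equation*}
A nonnegative matrix with this property has spectral radius below one.

For the converse, let $g=(\Id-\mu\hP'(y))^{-1}\mathbf{e}>0$ and $z=y+\varepsilon g$.
Then $\mu\hP(z)=z-\varepsilon\mathbf{e}+O(\varepsilon^2)<z$ for small $\varepsilon>0$.
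This strict inequality persists for slightly larger $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
In Steps 1--4 we fix $0\le\lambda\le\mu<\Lambda$ and do not use $\Lambda>1$.
We compare a network in $\cN$ at loading $\lambda$ with the worst network at loading $\mu$.

\emph{Step 1: Sweeps.}
Let $x^{k+1}=\lambda\Phi(x^k)$, $x^0=0$, and let $y^k$ be as in Lemma~\ref{lem:least}.
Induction with \eqref{M1} and \eqref{M2} gives
\begin{equation*}
|x^k|\le y^k,\qquad |x^{k+1}-x^k|\le y^{k+1}-y^k .
\end{equation*}
Hence $x^k$ converges to a solution $x(\lambda)$, with
\begin{equation*}
|x(\lambda)|\le y(\mu),\qquad |x(\lambda)-x^k|\le y(\mu)-y^k .
\end{equation*}
The convergence is uniform in $\lambda\in[0,\mu]$, so $x(\lambda)$ is continuous.
For the worst network, $x(\lambda)=y(\lambda)$.

\emph{Step 2: Regularity.}
Let $|x|\le y\le y(\mu)$.
Then $\rho(\mu\hP'(y))<1$.
By \eqref{M1} and the Neumann series, $\Id-\lambda\Phi'(x)$ is invertible, and
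\begin{equation}\label{eq:neu}
\big|(\Id-\lambda\Phi'(x))^{-1}d\big|\le(\Id-\mu\hP'(y))^{-1}|d| .
\end{equation}
In particular, $x(\lambda)$ is regular.

\emph{Step 3: Uniqueness.}
Let $z\in\Omega$ satisfy $\lambda\hP(z)<z$, and let $x'=\lambda\Phi(x')$ with $|x'|\le z$.
Take the sequences of Step 1 with $\mu=\lambda$, and put $z^0=z$, $z^{k+1}=\lambda\hP(z^k)$.
Then $y^k\le y(\lambda)\le z^k\le z$, and induction with \eqref{M2} gives $|x'-x^k|\le z^k-y^k$.
Let $g=z-y(\lambda)>0$, and choose $q\in(0,1)$ with $\lambda\hP(z)-y(\lambda)\le qg$.
Applying \eqref{M2} to $\hP$ at the base point $y(\lambda)$ gives $z^k-y(\lambda)\le q^kg$ by induction.
Thus $z^k-y^k\to0$, and $x'=x(\lambda)$.

\emph{Step 4: Newton steps.}
Now let $x^k$ and $y^k$ be the iterates of Algorithm~\ref{alg} for $\lambda\Phi$ and $\mu\hP$, with common stepsizes.
Denote their directions by $d^k$ and $g^k$, and their residuals by $r^k=\lambda\Phi(x^k)-x^k$ and $\hat r^k=\mu\hP(y^k)-y^k$.
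We claim that
\begin{equation}\label{eq:inv}
|x^k|\le y^k\le y(\mu),\qquad |r^k|\le\hat r^k .
\end{equation}
This holds for $k=0$ by \eqref{M1}.
Assume it for $k$, and put $G_k=(\Id-\mu\hP'(y^k))^{-1}\ge0$.
By Step 2 both directions exist, and $|d^k|\le G_k\hat r^k=g^k$.
Expanding $y(\mu)=\mu\hP(y(\mu))$ about $y^k$ gives
\begin{equation}\label{eq:err}
y(\mu)-y^k-g^k=\mu G_k\hat R\big(y^k,y(\mu)-y^k\big)\ge0 .
\end{equation}
Since $\alpha_k\le1$, we get $|x^{k+1}|\le y^{k+1}\le y(\mu)$.
The new residuals are
\begin{align}
r^{k+1}&=(1-\alpha_k)r^k+\lambda R(x^k,\alpha_kd^k),\label{eq:res}\\
\hat r^{k+1}&=(1-\alpha_k)\hat r^k+\mu\hat R(y^k,\alpha_kg^k),\nonumber
\end{align}
so \eqref{M3} completes the induction.

The sequence $y^k$ is increasing and bounded by $y(\mu)$, so $\hat r^k$ converges.
As $\hat r^k\le g^k$, the sum $\sum_k\alpha_k\hat r^k$ is finite.
If $\sum_k\alpha_k=\infty$, it follows that $\hat r^k\to0$, and then $y^k\to y(\mu)$ by minimality.
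Since $|x^{k+1}-x^k|\le y^{k+1}-y^k$, the sequence $x^k$ converges to a solution bounded in modulus by $y(\mu)$.
There is $z\ge y(\mu)$ in $\Omega$ with $\mu\hP(z)<z$, so by Step 3 this solution is $x(\lambda)$.
Summing the increments gives $|x(\lambda)-x^k|\le y(\mu)-y^k$.

\emph{Step 5: Statements (i)--(iii).}
Let $\Lambda>1$ and take $\mu=1$.
Steps 1 and 2 show that $E^*=x(1)$ is operable and that $\hat E^*=y(1)$.
Steps 1, 3 and 4 give the other claims, except that on the Armijo rule.
By \eqref{eq:inv} and \eqref{eq:err}, all iterates and trial points lie in the compact set $\{|x|\le y(1)\}$.
On this set the residual, the inverse in \eqref{eq:neu} and the second derivatives of $\Phi$ are bounded.
By \eqref{eq:res}, a trial step $\alpha$ therefore multiplies $\sqrt f$ by at most $1-\alpha+C\alpha^2$, with $C$ independent of $k$.
As $\sigma<1$, every sufficiently small $\alpha$ passes the Armijo test, uniformly in $k$.
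So the stepsizes are bounded away from zero.

\emph{Step 6: Statement (iv).}
Take $\lambda=1<\mu<\Lambda$.
We have $\hP(y(\mu)/\mu)\le\hP(y(\mu))=y(\mu)/\mu$, so $|E^*|\le y(1)\le y(\mu)/\mu$.
Thus, for both methods, the bound
\begin{equation}\label{eq:theta}
|E^*-x^k|\le\theta_k\big(y(\mu)-y^k\big)
\end{equation}
holds for $k=0$ with $\theta_0=1/\mu$.
For the BFS, \eqref{M2} gives \eqref{eq:theta} at $k+1$ with $\theta_{k+1}=\theta_k/\mu$.
For unit Newton steps,
\begin{equation*}
E^*-x^{k+1}=(\Id-\Phi'(x^k))^{-1}R(x^k,E^*-x^k).
\end{equation*}
Then \eqref{M3}, \eqref{eq:neu} and \eqref{eq:err} give \eqref{eq:theta} at $k+1$ with $\theta_{k+1}=\theta_k^2/\mu$.
Hence $\theta_k=\mu^{-(k+1)}$ for the BFS and $\theta_k=\mu^{1-2^{k+1}}$ for Newton's method.
The error in a phase voltage at node $j$ is at most $\theta_k\sum_{l\in\cP(j)}\|y_l(\mu)\|<\theta_k$, because $y(\mu)\in\Omega$.
Let $\mu\uparrow\Lambda$. \qed

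\subsection{Proof of Theorem~\ref{thm:iff}}
By Theorem~\ref{thm:conv}, (a) implies (c), (d) and (e).
Clearly (c) implies (b).
We assume $\Lambda\le1$ and show that (b), (d) and (e) all fail.

Since $y(\lambda)$ is nondecreasing and bounded, it has a limit $y^*$ as $\lambda\uparrow\Lambda$.
We claim that $y^*$ is not a regular solution of the worst network at loading $\Lambda$.
If $y^*\notin\Omega$, then for some $j$ the phase-$a$ voltage $1-\sum_{l\in\cP(j)}\|y_l^*\|$ is zero, so $y^*$ is not admissible.
If $y^*\in\Omega$, then $y^*=\Lambda\hP(y^*)$, and $\rho(\Lambda\hP'(y^*))\le1$ by continuity.
The converse part of Lemma~\ref{lem:least} excludes strict inequality.
By the Perron--Frobenius theorem, $1$ is then an eigenvalue of the nonnegative matrix $\Lambda\hP'(y^*)$.
So $y^*$ is not regular, and the claim follows.

Suppose that the worst network had a path of regular solutions on $[0,1]$.
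The set of $\lambda\in[0,\Lambda)$ at which this path equals $y(\lambda)$ contains $0$ and is closed.
It is also open, by the implicit function theorem.
So the path passes through $y^*$ at $\lambda=\Lambda$, which contradicts the claim.
Thus (b) fails.

The network with impedances $\hat Z_j$ and loads $\Lambda\hat s_j$ belongs to $\cN$.
For either method, let $y^k(\lambda)$ be the $k$-th iterate on the worst network at loading $\lambda$.
Suppose that all $y^k(\Lambda)$ are well defined; otherwise there is nothing to prove.
Then each $y^k(\lambda)$ is continuous at $\lambda=\Lambda$.
Steps 1 and 4 above give $y^k(\lambda)\le y^k(\mu)\le y^*$ for $\lambda\le\mu<\Lambda$, and hence
\begin{equation*}
y^k(\lambda)\le y^k(\Lambda)\le y^* .
\end{equation*}
Letting $k\to\infty$ and then $\lambda\uparrow\Lambda$ shows that $y^k(\Lambda)\to y^*$.
By the claim, (d) and (e) fail.

Finally, let $\Lambda>1$.
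Theorem~\ref{thm:conv}(i) gives $|W_j|\le\hat W_j$ for every operable solution.
Together with $|W_j^\varphi|\le\|W_j\|$, this gives the bounds in \eqref{eq:worst}.
In the worst network $W_j=\hat W_j\ge0$, so all of them are attained, the first two on phase $a$. \qed

\subsection{Proof of Theorem~\ref{thm:gp}}
For $y\in\Omega$, let $W_j$ and $U_j$ be the voltages defined by $E=y$, and let $C_j=\sum_{l\in\cT(j)}\hat s_l/U_l$.
Then $\hP_j(y)=\hat Z_j\bar C_j$, and $C_j\ge0$ by Lemma~\ref{lem:abel}.
We have $U_jC_j=\hat s_j+\sum_{l:\,i(l)=j}(U_lC_l+y_lC_l)$.
Summing this relation over $\cT(j)$ gives the branch flow equation
\begin{equation}\label{eq:bfm}
C_j=\hat S_j+\sum_{l\in\cD(j)}y_lC_l+W_jC_j .
\end{equation}

Suppose that \eqref{gp1}--\eqref{gp5} hold.
Then $W_j\le w_j$ and $y\in\Omega$.
Iterating \eqref{gp3} and using \eqref{gp4}, we obtain
\begin{equation*}
c_j\ge\Big(\hat S_j+\sum_{l\in\cD(j)}y_lc_l\Big)\sum_{q\ge0}w_j^q .
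\end{equation*}
Comparing with \eqref{eq:bfm}, by induction from the leaves, gives $c_j\ge C_j$.
Now \eqref{gp2} yields $\hP(y)<y$.
So $\Lambda>1$, $y(1)\le y$, and $\hat W_j\le w_j$.
By \eqref{eq:worst}, constraints \eqref{gp5} and \eqref{gp6} give \eqref{eq:limits} and the upper voltage bound.

Conversely, suppose that every network in $\cN$ has an operable solution that satisfies \eqref{eq:limits}.
Then $\Lambda>1$, and by \eqref{eq:worst} the vectors $\hat W_j$ satisfy \eqref{gp5} and \eqref{gp6}.
By Lemma~\ref{lem:least}, there is $y\in\Omega$ with $\hP(y)<y$ so close to $y(1)$ that its $W_j$ satisfy them too.
Replace \eqref{gp1}, \eqref{gp3} and \eqref{gp4} by equalities with $\varepsilon\mathbf{e}$ added on the right.
Solve these for $w$ from the root, and then for $\ell$ and $c$ from the leaves.
The solutions are positive for small $\varepsilon>0$, and $w_j\to W_j$ and $c_j\to C_j$ as $\varepsilon\downarrow0$.
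Hence the other constraints hold for small $\varepsilon$.

Both arguments remain valid with $\delta=1$ and without \eqref{gp6}.
Applied to $\lambda\hat S$, they give the formula for $\Lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}
Let $u=2/3$.
For $\varepsilon\ge0$, define from the leaves
\begin{equation*}
t_j=a_j\Big(\frac{b_j}{u}+\frac1{u^2}\sum_{l\in\cD(j)}b_lt_l\Big)+3\varepsilon .
\end{equation*}
Exchanging the order of summation shows that $\sum_{l\in\cD(j)}a_lb_lL_l\le AL_j$.
Let $\tau=1/(u(u^2-A))$, so that $(1/u+\tau A)/u^2=\tau$.
For $\varepsilon=0$, induction from the leaves then gives $t_j\le a_j(b_j/u+\tau L_j)$.
Therefore
\begin{equation*}
\sum_{l\in\cP(j)}t_l\le A/u+\tau B<1-u,
\end{equation*}
where the last inequality is the hypothesis.
Fix $\varepsilon>0$ so small that all these path sums stay below $1-u$.

The compact set $\{y\ge0:\|y_j\|\le t_j\text{ for all } j\}$ lies in $\Omega$, and $\|1/U_j\|\le1/u$ on it.
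By \eqref{eq:abel}, the monotone map $\hP+\varepsilon\mathbf{e}$ sends this set into itself.
Its iterates from $0$ increase to a point $y=\hP(y)+\varepsilon\mathbf{e}>\hP(y)$.
Hence $\Lambda>1$. \qed

\end{document}
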